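\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{geometry}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\dhyp}[3]{\mathrm{D}^{#3}_{\mathrm{H}}\left(#1\,\middle\|\,#2\right)}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{One-shot entanglement assisted classical communication over a noisy quantum channel: A parallelogram identity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anshu, Jain and Warsi showed that a single use of a finite dimensional quantum channel, assisted by entanglement, carries a number of bits given by a hypothesis testing divergence, up to a correction depending on the error. We give a short and self-contained proof of this achievability theorem. The encoder is theirs. The decoder normalizes the binary tests by $2(\id+S)^{-1}$ in place of $S^{-1/2}$, where $S$ is the sum of the tests. We show that this measurement obeys the classical union bound, with unit coefficients, as an operator inequality. The proof consists of the parallelogram identity and the scalar inequality $4s\leq(1+s)^2$. It replaces the Hayashi-Nagaoka inequality, the union bound for sequential measurements and the trace inequalities of earlier proofs. The error bound holds for every message, improves the constants of the original theorem, and equals the bound that Cheng obtained with the pretty good measurement.
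\end{abstract}

\section{Introduction}

A receiver who has to identify one message out of many can ask, for each candidate, whether it is the one that was sent. In the classical world all these questions can be asked together. Decoding then fails only if the true candidate is rejected or a false one is accepted, and the union bound finishes the analysis. In the quantum world the corresponding tests need not commute, and they have to be merged into one measurement. This merging is the technical heart of many quantum coding theorems.

Here we consider classical communication over a quantum channel between a sender (Alice) and a receiver (Bob) who share entanglement. The capacity for many independent uses of the channel was found by Bennett, Shor, Smolin and Thapliyal \cite{BSST02}. For a single use, Anshu, Jain and Warsi \cite{AJW17} introduced \textit{position-based decoding} and proved an achievability bound of the same form as the converse of Matthews and Wehner \cite{MW14}. Their protocol produces the binary tests with almost no effort, so the whole difficulty lies in merging them. We show that this step can be done in three lines of algebra.

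\vspace{0.1in}

\noindent{\bf Point to point case:} We use the conventions of the formal definitions in \cite{AJW17}. An $(R,\eps)$ entanglement assisted code transmits each of $2^R$ messages with error probability at most $\eps^2$. The hypothesis testing divergence $\dhyp{\rho}{\sigma}{\eps}$ is the largest value of $-\log\Tr(\Pi\sigma)$ over tests $\Pi$ that accept $\rho$ with probability at least $1-\eps^2$. The following is the main theorem of \cite{AJW17} (Theorems 1 and 2 there), with a smaller error. It is proved in Section \ref{sec:ptop}.

\begin{theorem}
\label{theo:intro}
Fix a quantum channel $\cN_{A\to B}$ between finite dimensional registers, a register $A'\equiv A$ and $\eps,\delta\in(0,1)$. Suppose that
\[
R\leq\max_{\ketbra{\psi}_{AA'}}\dhyp{\cN_{A\to B}(\psi_{AA'})}{\cN_{A\to B}(\psi_A)\otimes\psi_{A'}}{\eps}-2\log\frac1\delta .
\]
Then $\cN_{A\to B}$ has an $(R,\sqrt{\eps^2+\delta^2})$ entanglement assisted code. In particular, it has an $(R,2\eps+2\delta)$ entanglement assisted code.
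\end{theorem}

\noindent{\bf Outline of the protocol:} As in \cite{AJW17}, the parties share one copy of $\ket{\psi}_{AA'}$ per message, and Alice sends her half of the copy labelled by her message. For each $m$, Bob has a test $\Lambda_m$ that looks for correlation between the channel output and his half of copy $m$. With $S=\sum_m\Lambda_m$, he measures
\begin{equation}
\label{eq:introdecoder}
\Omega_m=4\,(\id+S)^{-1}\Lambda_m(\id+S)^{-1}.
\end{equation}
Lemma \ref{lem:union} shows that these operators sum to at most $\id$ and satisfy
\begin{equation}
\label{eq:introunion}
\id-\Omega_m\preceq(\id-\Lambda_m)+\sum_{j\neq m}\Lambda_j .
\end{equation}
The two terms on the right are the rejection of the true message and the acceptance of a false one. Taking the expectation in Bob's state gives the theorem.

\subsection*{Comparison to previous works}

We know of three main routes to the theorem of \cite{AJW17}. They share the encoder, and each rests on its own inequality for the decoder.

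The original proof follows the hypothesis testing approach of \cite{HN03,WR12} and uses the square-root measurement $S^{-1/2}\Lambda_mS^{-1/2}$. It cites the Hayashi-Nagaoka inequality \cite[Lemma 2]{HN03}, which is the analogue of \eqref{eq:introunion} with coefficients $2$ and $4$. The proof of that inequality combines a quadratic estimate with the operator monotonicity of the square root, and has to treat the kernel of $S$. The quadratic estimate is the one that the parallelogram identity provides, and we borrow it. Hayashi and Nagaoka apply it to the sum of the false tests. We apply it to the true test, and with the normalization \eqref{eq:introdecoder} what remains is a comparison of two scalar functions.

The second route, taken by Khabbazi Oskouei, Mancini and Wilde \cite{KMW19}, performs the tests one after another. It dilates them to projectors and then uses a union bound for sequential measurements, in the line of Sen \cite{Sen11} and Gao \cite{Gao15}. O'Donnell and Venkateswaran \cite{OV21} gave a short proof of that bound, by tracking a fidelity along the sequence and applying the Cauchy-Schwarz inequality. Our decoder needs neither a dilation nor an induction.

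The third route, and the simplest that we know, is due to Cheng \cite[Section 4.2]{Cheng23}. He decodes with the pretty good measurement of the output states. The error bound \eqref{eq:error} below, optimized over the test, is his, and we claim no new rate. His derivation is very short once one has the trace inequality
\[
\Tr\left[P(P+Q)^{-1/2}Q(P+Q)^{-1/2}\right]\leq\tfrac12\left(\Tr(P+Q)-\|P-Q\|_1\right),\qquad P,Q\succeq0,
\]
which he proves in an appendix. Wilde \cite[Lemma 2.1 and Proposition 2.2]{Wilde26} recently gave a direct proof of it, using fourth roots of $P+Q$, the sign of $P-Q$, two applications of the Cauchy-Schwarz inequality and the Holevo-Helstrom formula. He deduces a union bound with unit coefficients for the average error over a given ensemble. Inequality \eqref{eq:introunion} has the same coefficients and does not refer to any states, so it bounds the error of each message directly. Its proof uses none of these tools. Decoders built from the derivative of the operator logarithm \cite{BT23,CL25} aim at error exponents and need more operator theory.

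The normalization in \eqref{eq:introdecoder} has appeared before. Berta and Cheng \cite[proof of Lemma 3]{BC26} turn an operator $T$ into the contraction $2T(\id+T^\dagger T)^{-1}$ in order to build the sender's measurement in a channel simulation protocol. For $T=\sum_m\ket{m}\otimes\sqrt{\Lambda_m}$, their construction gives the operators \eqref{eq:introdecoder}. They analyze it through a fidelity estimate, and invoke \cite{Cheng23} for channel coding. The contribution of the present paper is the inequality \eqref{eq:introunion} and its proof, which we have not found in the literature.

\section{Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite dimensional and logarithms are to base $2$. We write $A'\equiv A$ for registers with the same Hilbert space, and $P\preceq Q$ when $Q-P$ is positive semi-definite. A {\em test} is an operator $\Pi$ with $0\preceq\Pi\preceq\id$. A {\em POVM} is a collection of positive semi-definite operators that sum to $\id$. A {\em quantum channel} is a completely positive and trace preserving linear map. For a unit vector $\ket{\psi}_{AA'}$, we write $\psi_{AA'}$ for its density matrix and $\psi_A,\psi_{A'}$ for the marginals.

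\begin{definition}[Hypothesis testing divergence]
\label{def:dh}
For quantum states $\rho,\sigma$ and $\eps\in(0,1)$,
\[
\dhyp{\rho}{\sigma}{\eps}:=-\log\min\left\{\Tr(\Pi\sigma):\ 0\preceq\Pi\preceq\id,\ \Tr(\Pi\rho)\geq1-\eps^2\right\}.
\]
\end{definition}

Two rules for the order $\preceq$ are all that we need. The first is immediate from the definition, and the second is seen in an eigenbasis of $S$.

\begin{fact}
\label{fact:conj}
If $P\preceq Q$, then $ZPZ\preceq ZQZ$ for Hermitian $Z$, and $\Tr(P\rho)\leq\Tr(Q\rho)$ for states $\rho$.
\end{fact}

\begin{fact}
\label{fact:scalar}
If $S\succeq0$ and $f,g$ are real functions with $f\leq g$ on $[0,\infty)$, then $f(S)\preceq g(S)$.
\end{fact}

The next lemma merges arbitrary tests into one measurement.

\begin{lemma}[Operator union bound]
\label{lem:union}
Let $\Lambda_1,\ldots,\Lambda_K$ be tests on a common Hilbert space. Define
\[
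S:=\sum_{m=1}^K\Lambda_m,\qquad X:=2(\id+S)^{-1},\qquad\Omega_m:=X\Lambda_mX\succeq0 .
\]
Then $\sum_m\Omega_m\preceq\id$ and, for every $m$,
\[
\id-\Omega_m\preceq(\id-\Lambda_m)+\sum_{j\neq m}\Lambda_j .
\]
\end{lemma}

\begin{proof}
Let $D:=\id-X$, so that $\id+D=2S(\id+S)^{-1}$. Since $4s\leq(1+s)^2$, Fact \ref{fact:scalar} gives
\begin{equation}
\label{eq:amgm}
\sum_m\Omega_m=4S(\id+S)^{-2}\preceq\id
\qquad\mbox{and}\qquad
(\id+D)^2=4S^2(\id+S)^{-2}\preceq S .
\end{equation}
Now,
\begin{align*}
2\Lambda_m&\overset{a}{\preceq}2\Lambda_m+2D\Lambda_mD\\
&\overset{b}{=}(\id-D)\Lambda_m(\id-D)+(\id+D)\Lambda_m(\id+D)\\
&\overset{c}{\preceq}\Omega_m+S .
\end{align*}
Step $a$ uses $\Lambda_m\succeq0$ and Fact \ref{fact:conj}. Step $b$ is the parallelogram identity: on expanding, the cross terms cancel. In step $c$, the first summand equals $\Omega_m$, and the second is at most $(\id+D)^2\preceq S$ by $\Lambda_m\preceq\id$, Fact \ref{fact:conj} and \eqref{eq:amgm}. Rearranging, $\id-\Omega_m\preceq(\id-\Lambda_m)+(S-\Lambda_m)$.
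\end{proof}

\section{Point to point channel}
\label{sec:ptop}

\subsection*{Description of task}

Alice holds a classical message $m\in\{1,\ldots,K\}$ in a register $M$, where $K:=\lceil2^R\rceil$. She may use the channel $\cN_{A\to B}$ once, and Bob has to recover $m$. We round $2^R$ upwards, so the result also holds for the smaller message set obtained by rounding down.

\begin{definition}
\label{def:code}
An $(R,\eps)$ entanglement assisted code for $\cN_{A\to B}$ is given by
\begin{itemize}
\item a pure state on $E_AE_B$, with $E_A$ held by Alice and $E_B$ by Bob;
\item an encoding operation $ME_A\to A$, whose output is sent through the channel;
\item a decoding measurement on $BE_B$, with outcome $M'\in\{1,\ldots,K\}$,
\end{itemize}
such that $\Pr(M'\neq m\mid M=m)\leq\eps^2$ for every $m$.
\end{definition}

\subsection*{An achievability protocol}

\begin{theorem}[Restatement of Theorem \ref{theo:intro}]
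\label{theo:main}
Fix a quantum channel $\cN_{A\to B}$ between finite dimensional registers, a register $A'\equiv A$ and $\eps,\delta\in(0,1)$. If
\begin{equation}
\label{eq:rate}
R\leq\max_{\ketbra{\psi}_{AA'}}\dhyp{\cN_{A\to B}(\psi_{AA'})}{\cN_{A\to B}(\psi_A)\otimes\psi_{A'}}{\eps}-2\log\frac1\delta ,
\end{equation}
then $\cN_{A\to B}$ has an $(R,\sqrt{\eps^2+\delta^2})$ entanglement assisted code, and hence an $(R,2\eps+2\delta)$ one.
\end{theorem}

\begin{proof}
For a pure state $\psi_{AA'}$, write
\[
\rho_{BA'}:=\cN_{A\to B}(\psi_{AA'}),\qquad\sigma_{BA'}:=\cN_{A\to B}(\psi_A)\otimes\psi_{A'} .
\]
Choose $\psi$ and a test $\Pi_{BA'}$ that attain the optimum in \eqref{eq:rate} and in Definition \ref{def:dh}; they exist by compactness. Then
\begin{equation}
\label{eq:test}
\Tr[(\id-\Pi)\rho]\leq\eps^2,\qquad\Tr[\Pi\sigma]\leq2^{-R}\delta^2 .
\end{equation}
The shared state is $\ket{\psi}_{A_1A'_1}\otimes\cdots\otimes\ket{\psi}_{A_KA'_K}$. The registers $A_j$ are with Alice and the registers $A'_j$ are with Bob.

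\vspace{2mm}

\noindent{\bf Encoding:} Given $m$, Alice feeds $A_m$ into the channel. Bob then holds
\[
\Theta^m:=\rho_{BA'_m}\otimes\bigotimes_{j\neq m}\psi_{A'_j}.
\]
The marginal of $\Theta^m$ on $BA'_m$ is $\rho$. For $j\neq m$, its marginal on $BA'_j$ is $\rho_B\otimes\psi_{A'}=\sigma$.

\vspace{2mm}

\noindent{\bf Decoding:} Let $\Lambda_j$ act as $\Pi$ on $BA'_j$ and as the identity on Bob's other registers. Let $\Omega_1,\ldots,\Omega_K$ be the operators that Lemma \ref{lem:union} builds from these tests. Together with $\Omega_0:=\id-\sum_{j=1}^K\Omega_j$ they form a POVM, which Bob measures. He outputs $j$ on outcome $j\geq1$, and outputs $1$ on outcome $0$.

\vspace{2mm}

\noindent{\bf Probability of error:} For every $m$,
\begin{align}
\Pr(M'\neq m\mid M=m)&\leq\Tr[(\id-\Omega_m)\Theta^m]\nonumber\\
&\overset{a}{\leq}\Tr[(\id-\Lambda_m)\Theta^m]+\sum_{j\neq m}\Tr[\Lambda_j\Theta^m]\nonumber\\
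&\overset{b}{=}\Tr[(\id-\Pi)\rho]+(K-1)\Tr[\Pi\sigma]\label{eq:error}\\
&\overset{c}{\leq}\eps^2+\delta^2 .\nonumber
\end{align}
Step $a$ is Lemma \ref{lem:union}, step $b$ uses the marginals of $\Theta^m$, and step $c$ uses \eqref{eq:test} and $K-1\leq2^R$. Finally, $\eps^2+\delta^2\leq(2\eps+2\delta)^2$.
\end{proof}

The introduction of \cite{AJW17} describes both the code and the divergence with $\eps$ in place of $\eps^2$. That reading is covered too: Theorem \ref{theo:main} applied with $\sqrt{\eps}$ gives error probability at most $\eps+\delta^2\leq2\eps+2\delta$.

\subsection*{Conclusion}

Binary quantum tests can be merged into one measurement that satisfies the classical union bound, and the reason is the parallelogram identity. With the encoder of \cite{AJW17}, this proves their point to point achievability theorem from first principles. The decoder depends on the channel only through the test $\Pi$. We have not revisited the results of \cite{AJW17} on entanglement cost, side information and broadcast channels, which need further ideas on the sender's side. Appendix \ref{app:choice}, which the proof does not use, explains the choice of normalization.

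\begin{thebibliography}{99}

\bibitem{BSST02} C.~H. Bennett, P.~W. Shor, J.~A. Smolin and A.~V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' {\em IEEE Trans. Inf. Theory}, vol.~48, pp.~2637--2655, 2002.

\bibitem{AJW17} A.~Anshu, R.~Jain and N.~A. Warsi, ``One-shot entanglement assisted classical and quantum communication over noisy quantum channels: A hypothesis testing and convex split approach,'' arXiv:1702.01940, 2017.

\bibitem{MW14} W.~Matthews and S.~Wehner, ``Finite blocklength converse bounds for quantum channels,'' {\em IEEE Trans. Inf. Theory}, vol.~60, pp.~7317--7329, 2014.

\bibitem{HN03} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' {\em IEEE Trans. Inf. Theory}, vol.~49, pp.~1753--1768, 2003.

\bibitem{WR12} L.~Wang and R.~Renner, ``One-shot classical-quantum capacity and hypothesis testing,'' {\em Phys. Rev. Lett.}, vol.~108, 200501, 2012.

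\bibitem{KMW19} S.~Khabbazi Oskouei, S.~Mancini and M.~M. Wilde, ``Union bound for quantum information processing,'' {\em Proc. R. Soc. A}, vol.~475, 20180612, 2019. arXiv:1804.08144.

\bibitem{Sen11} P.~Sen, ``Achieving the Han-Kobayashi inner bound for the quantum interference channel,'' in {\em Proc. IEEE Int. Symp. Inf. Theory}, pp.~736--740, 2012.

\bibitem{Gao15} J.~Gao, ``Quantum union bounds for sequential projective measurements,'' {\em Phys. Rev. A}, vol.~92, 052331, 2015.

\bibitem{OV21} R.~O'Donnell and R.~Venkateswaran, ``The quantum union bound made easy,'' arXiv:2103.07827, 2021.

\bibitem{Cheng23} H.-C. Cheng, ``Simple and tighter derivation of achievability for classical communication over quantum channels,'' {\em PRX Quantum}, vol.~4, 040330, 2023. arXiv:2208.02132.

\bibitem{Wilde26} M.~M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955, 2026.

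\bibitem{BT23} S.~Beigi and M.~Tomamichel, ``Lower bounds on error exponents via a new quantum decoder,'' arXiv:2310.09014, 2023.

\bibitem{CL25} H.-C. Cheng and P.-C. Liu, ``Error exponents for quantum packing problems via an operator layer cake theorem,'' arXiv:2507.06232, 2025.

\bibitem{BC26} M.~Berta and H.-C. Cheng, ``Second-order duality of entanglement-assisted quantum channel coding and simulation,'' arXiv:2612.24957, 2026.

\end{thebibliography}

\appendix

\section{Choice of the normalization in Lemma \ref{lem:union}}
\label{app:choice}

Take $X=f(S)$ for a real function $f$. The proof of Lemma \ref{lem:union} goes through whenever the two inequalities in \eqref{eq:amgm} hold, that is, whenever
\[
s\,f(s)^2\leq1\qquad\mbox{and}\qquad(2-f(s))^2\leq s\qquad\mbox{for all }s\geq0 .
\]
For $f(s)=2/(1+s)$, both conditions reduce to $4s\leq(1+s)^2$. For $f(s)=s^{-1/2}$, the second condition fails when $0<s<(\sqrt2-1)^2$.

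The square-root measurement can indeed violate \eqref{eq:introunion}. On a qubit with basis $\ket{1},\ket{2}$, let
\[
G=\begin{pmatrix}4/5&3/5\\3/5&1/2\end{pmatrix},\qquad\Lambda_m=G\ketbra{m}G\quad(m=1,2).
\]
The columns of $G$ have norm at most $1$, so $\Lambda_1$ and $\Lambda_2$ are tests. The matrix $G$ is positive definite and $S=G^2$, so $S^{-1/2}\Lambda_1S^{-1/2}=\ketbra{1}$. For this operator, \eqref{eq:introunion} would read $\Lambda_1-\Lambda_2\preceq\ketbra{1}$. This is false, because
\[
\bra{2}(\Lambda_1-\Lambda_2)\ket{2}=\frac{9}{25}-\frac14>0 .
\]
Thus Lemma \ref{lem:union} cannot be obtained by sharpening the analysis of the decoder in \cite{AJW17}; the change of measurement is needed.

\end{document}
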